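# Limiting Behavior of a Competitive Multivirus SIS Model with Game-Theoretic Social Distancing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Catalano, Paarporn and Gracy coupled a competitive bi-virus SIS model to replicator equations for social distancing. They gave almost global stability conditions for some equilibria, but left open the limiting behavior in general and the global stability of the continua of coexistence equilibria. We settle both questions. In their model every trajectory converges to an equilibrium, for all parameters and any number of viruses, and we identify the limit. We then let the efficacy of distancing depend on the virus. Above the epidemic threshold, the average level of distancing converges along every interior trajectory, and only the viruses that are fittest at that level can survive. The trajectory itself converges if each of these viruses would make distancing worthwhile at full prevalence. This yields an open set of parameters on which an isolated coexistence equilibrium attracts the whole interior of the state space.

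**Relevance to Life Sciences.** A precaution need not work equally well against all circulating pathogens. When it does, the choices of healthy individuals in this model affect the endemic level but cannot change which virus wins. When it does not, voluntary distancing can select the winner or keep two viruses in circulation.

**Mathematical Content.** The model is a non-monotone system of ordinary differential equations. We control its time averages through rescaled limits of trajectories, and prove convergence with two Lyapunov functions.

## 1. Introduction

Which of several competing pathogens persists in a population is an old question in mathematical epidemiology. In a well-mixed population with fixed behavior, the classical answer is that the largest reproduction number wins [3]. Behavior, however, responds to prevalence, and the resulting feedback can overshoot. One must then ask whether the epidemic settles at all.

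Evolutionary game theory offers a standard description of this feedback. Single-virus SIS models with replicator dynamics are studied in [13, 16]. In [16], local stability is classified, and global attractivity is noted in an invariant plane when that plane has no interior equilibrium. Payoffs that include social influence can produce limit cycles [6]. Two-strain models with a behavioral response appear in [12, 14].

The closest work is that of Catalano, Paarporn and Gracy [1] (see also [4]), in which susceptible and infected individuals all decide whether to distance. They show that their bi-virus system is not monotone. They give almost global stability conditions for the disease-free equilibrium (DFE) and for the unilateral equilibrium at which no susceptible individual distances [1, Theorems 5.1 and 7.1]. With full distancing, their global result requires a gap between the reproduction numbers [1, Proposition 7.3]. With partial distancing, and on the three continua of coexistence equilibria, their results are local. Their endemic analysis also assumes that infected individuals prefer to distance. They list the limiting behavior of the system and the global stability of the continua as open problems.

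We solve these two problems, and go on to a larger model with $m$ viruses, each with its own distancing factor $q_i$. The model of [1] is the case $m=2$, $q_1=q_2$. With unequal factors, the ranking of the viruses can change with the level of distancing, so the winner is not known in advance.

### Paper Contributions

i) With a common factor $q$, every trajectory converges to an equilibrium, for any $m$ and arbitrary costs (Theorem 4.1). This gives exact conditions for almost global attractivity of each unilateral equilibrium and each continuum in [1] (Corollaries 4.2 and 4.3).

ii) With arbitrary factors $q_i$, above the epidemic threshold, the average level of distancing along an interior trajectory has a limit $\zeta$. Every virus that is not fittest at $\zeta$ dies out exponentially (Theorem 5.1).

iii) The trajectory itself converges if $\zeta\in\{0,1\}$, or if the fittest viruses share their factor, or if each of them satisfies $c_{\mathcal D}<2r_i$ (Theorem 6.1). Here $c_{\mathcal D}$ is the cost of distancing and $r_i$ the perceived risk. The same inequality is assumed in [1, Proposition 7.5]. Convergence remains open when all three conditions fail, which cannot happen in the model of [1].

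iv) For two viruses with unequal factors and $c_{\mathcal D}<2r_i$, we give open conditions under which one coexistence equilibrium attracts all interior states (Corollary 6.2).

Several ideas come from elsewhere. Comparing logarithms of prevalences is the classical route to competitive exclusion [3]. The Lyapunov function of Section 3 is of a type familiar from predator–prey theory [7]. The rescaling in Section 5 is modeled on fluid limits of queues [5]. Its use here was suggested by the link between replicator averages and best-reply dynamics [9], and by the convergence of fictitious play in $2\times n$ games [2].

### Paper Outline

Section 2 describes the model. Section 3 treats extinction and the case of a dominant virus, and Section 4 applies this to the model of [1]. Sections 5 and 6 treat unequal factors. Section 7 gives examples, and Section 8 concludes.

### Notation

We write $[m]=\{1,\dots,m\}$ and $a^+=\max(a,0)$. The symbol $\mathcal E$ stands for any function of time that is $O(e^{-\eta t})$ for some $\eta>0$. We write $f\asymp g$ if $f=hg$ with $h$ between two positive constants. Constants may depend on the trajectory.

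We use two standard facts. The first is Barbalat's lemma [10]: if a function has a finite limit and a uniformly continuous derivative, then the derivative tends to zero. The second follows from a quadratic Lyapunov function.

**(H)** If $\dot\xi=F(\xi)+\mathcal E$ with $F$ smooth, and $\xi(t)$ tends to a zero $\xi^*$ of $F$ with Hurwitz Jacobian, then $\xi-\xi^*=\mathcal E$.

## 2. Model

In a well-mixed population, $y_i$ is the fraction infected with virus $i\in[m]$, and $s=1-\sum_iy_i$ is the susceptible fraction. Virus $i$ has infection rate $\beta_i$ and healing rate $\delta_i$. Each party to a contact who distances multiplies its transmission by $q_i$. Put $Q_i(z)=1-(1-q_i)z$.

### 2.1. Payoff functions

The payoffs are those of [1]. A susceptible individual receives $-c_{\mathcal D}+\sum_ir_iy_i$ for distancing and $-\sum_ir_iy_i$ otherwise. An individual infected with virus $i$ receives $-c_{\mathcal D}$ for distancing and $-c_i$ otherwise. We abbreviate
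$$c=c_{\mathcal D},\qquad P=2\sum_ir_iy_i,\qquad \theta_i=\frac{c}{2r_i}.$$
Thus $\theta_i$ is the prevalence above which virus $i$ alone makes distancing worthwhile.

### 2.2. Coupled evolutionary dynamics

Let $z$ (denoted $z_{\mathrm S}$ in [1]) be the fraction of susceptible individuals who distance. Let $z_i$ be the corresponding fraction among those infected with virus $i$. The system is
$$
\begin{aligned}
\dot y_i&=y_i\big(\beta_i\,s\,Q_i(z)Q_i(z_i)-\delta_i\big),\\
\dot z&=z(1-z)(P-c),\\
\dot z_i&=z_i(1-z_i)(c_i-c).
\end{aligned}\tag{2.1}
$$
Its state $x=(y,z,z_1,\dots,z_m)$ lies in $\Gamma=\{y\ge0,\ s\ge0\}\times[0,1]^{m+1}$.

**Assumption 1.** The parameters $\beta_i,\delta_i,r_i,c_i,c$ are positive, and $q_i\in(0,1)$.

**Assumption 2.** The initial state lies in $\Gamma$, with $0<z(0)<1$ and all $y_i(0)>0$.

Lemma 3.3 deals with the remaining initial states. Under Assumption 2, the variable $v=\ln\frac z{1-z}$ satisfies $\dot v=P-c$.

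Each $z_i$ solves a logistic equation, so $z_i=z_i^*+\mathcal E$. If $c_i=c$ or $z_i(0)\in\{0,1\}$, then $z_i^*=z_i(0)$. Otherwise $z_i^*$ is $1$ for $c_i>c$ and $0$ for $c_i<c$. Define
$$R_i(\xi)=\frac{\beta_i}{\delta_i}Q_i(z_i^*)Q_i(\xi),\qquad R(\xi)=\max_iR_i(\xi),\qquad u_i(t)=\int_0^t\big(R_i(z)s-1\big)\,dt'.$$
Each $R_i$ is positive, affine and strictly decreasing on $[0,1]$. We call virus $i$ *fittest at* $\xi$ if $R_i(\xi)=R(\xi)$.

**Lemma 2.1.** Consider system (2.1) under Assumption 1. The set $\Gamma$ is positively invariant, and there is $s_0>0$ such that $s(t)\ge s_0$ for $t\ge1$. If $y_i(0)>0$, then $u_i$ is bounded above and
$$y_i=(A_i+\mathcal E)e^{\delta_iu_i},\qquad A_i>0,\qquad |\ln A_i-\ln y_i(0)|\le\beta_i\int_0^\infty|z_i-z_i^*|\,dt.\tag{2.2}$$

*Proof:* The faces $y_i=0$, $z\in\{0,1\}$ and $z_i\in\{0,1\}$ are invariant. Also $\dot s\ge(1-s)(\min_i\delta_i-s\max_i\beta_i)$ on $\Gamma$. This proves the first two claims. The derivative of $\ln y_i-\delta_iu_i$ is at most $\beta_i|z_i-z_i^*|$ in absolute value, which gives (2.2). Since $y_i\le1$, the function $u_i$ is bounded above. $\square$

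## 3. Extinction, and convergence with a dominant virus

We begin with the DFE, including its critical case.

**Proposition 3.1.** Consider system (2.1) under Assumptions 1 and 2. If $R(0)\le1$, then $y\to0$ and $z\to0$. The convergence is exponential if $R(0)<1$.

*Proof:* We have $\dot u_i\le R_i(0)-1-R_i(0)y_i<0$. If $u_i$ had a finite limit, then $y_i$ would have a positive limit by (2.2), and $\dot u_i$ would eventually stay below a negative constant. Hence $u_i\to-\infty$, at least linearly if $R(0)<1$. So $y\to0$ and $\dot v\to-c$. $\square$

**Proposition 3.2.** Consider system (2.1) under Assumptions 1 and 2. Suppose that $R_j(0)>1$ for some $j$, and that every virus $i$ satisfies either $R_i\le R_j$ on $[0,1]$ or $y_i(t)\to0$. Then $x(t)$ converges to an equilibrium with $y_j>0$.

*Proof:* Put $u=u_j$ and $f=R_j$. If $R_i\le R_j$, then $u_i-u$ is nonincreasing. By Lemma 2.1, there are therefore constants $K_i\ge0$, with $K_j>0$, such that
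$$y_i=K_ie^{\delta_iu}+o(1)\qquad\text{for all }i.\tag{3.1}$$
Define
$$S(u)=1-\sum_iK_ie^{\delta_iu},\qquad \Pi(u)=2\sum_ir_iK_ie^{\delta_iu}.$$
The function $S$ is strictly decreasing and $\Pi$ is strictly increasing. For large $t$ we have $S(u)\ge s_0/2$, and
$$\dot u=f(z)S(u)-1+o(1),\qquad \dot v=\Pi(u)-c+o(1).\tag{3.2}$$

We first identify the limit. If $f(\xi)>1$, let $g(\xi)$ be the value of $\Pi(u)-c$ at the solution of $f(\xi)S(u)=1$. Otherwise let $g(\xi)=-c$. Then $g$ is continuous on $[0,1]$, and strictly decreasing where $f>1$. Let $z^*=0$ if $g(0)\le0$, let $z^*=1$ if $g(1)\ge0$, and otherwise let $z^*$ be the zero of $g$. In each case $f(z^*)>1$. We obtain the unique pair $(u^*,z^*)$ such that
$$f(z^*)S(u^*)=1,\qquad(\xi-z^*)\big(\Pi(u^*)-c\big)\le0\quad\text{for all }\xi\in[0,1].\tag{3.3}$$

Let $\kappa=-f'>0$ and
$$V=\int_{u^*}^u\frac{\Pi(\xi)-\Pi(u^*)}{S(\xi)}\,d\xi+\kappa\int_{z^*}^z\frac{\xi-z^*}{\xi(1-\xi)}\,d\xi.$$
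The second integral is finite even if $z^*\in\{0,1\}$. We have $V\ge0$, and $V\to0$ if and only if $(u,z)\to(u^*,z^*)$. Since $f(z)=1/S(u^*)-\kappa(z-z^*)$, equations (3.2) and (3.3) give
$$\dot V=-D(u)+\kappa(z-z^*)\big(\Pi(u^*)-c\big)+o(1)\le-D(u)+o(1),\tag{3.4}$$
where
$$D(u)=\big(\Pi(u)-\Pi(u^*)\big)\Big(\frac1{S(u)}-\frac1{S(u^*)}\Big).$$
The function $D$ vanishes at $u^*$ and increases strictly as $u$ moves away from $u^*$.

Suppose that $t_n\to\infty$ and $\int_{t_n}^{t_n+1}D\,dt\to0$. Since $D(u(t))$ is uniformly continuous, $u\to u^*$ uniformly on these intervals. Since $\dot u$ is uniformly continuous, $\dot u(t_n)\to0$. Then (3.2) gives $z(t_n)\to z^*$, and so $V(t_n)\to0$.

Consequently, for each $\epsilon>0$ there is $\eta>0$ such that, for large $t$, the inequality $V(t)\ge\epsilon$ implies $V(t+1)\le V(t)-\eta$. By (3.4), $V$ increases by at most $o(1)$ on a unit time interval. Hence $\limsup V\le\epsilon$, and $V\to0$. By (3.1) the trajectory converges, and its limit is necessarily an equilibrium. $\square$

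A virus with $y_i(0)=0$ stays absent and can be deleted from the system. After this deletion, the next lemma covers all initial states excluded by Assumption 2.

**Lemma 3.3.** Under Assumption 1, a trajectory in $\Gamma$ with $y(0)=0$ or $z(0)\in\{0,1\}$ converges.

*Proof:* If $y(0)=0$, then $y\equiv0$ and $z$ is monotone. Otherwise $z$ is constant. Delete the absent viruses, and let $j$ be fittest at $z(0)$. Each $u_i-u_j$ is nonincreasing, so (3.1) holds and $\dot u=R_j(z(0))S(u)-1+o(1)$. The function $R_j(z(0))S-1$ is strictly decreasing. Hence $u$ tends to its zero, or to $-\infty$ if it has none. $\square$

## 4. The case of a common distancing factor

In this section $q_i=q$ and $Q_i=Q$ for all $i$. Then $R_i=\rho_iQ$, where $\rho_i=R_i(0)$. Put
$$\rho=\max_i\rho_i,\qquad J=\{i:\rho_i=\rho\},\qquad N_0=1-\frac1\rho,\qquad N_1=1-\frac1{q\rho}.$$

**Theorem 4.1.** Consider system (2.1) under Assumption 1, with a common factor $q$. Every trajectory in $\Gamma$ converges to an equilibrium. Under Assumption 2, the limit is as follows.

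i) If $\rho\le1$, then $y\to0$ and $z\to0$.

ii) If $\rho>1$, then $y_i\to0$ exponentially for $i\notin J$, while $y_i\to y_i^*=A_ie^{\delta_iu^*}>0$ for $i\in J$, and $z\to z^*$. Writing $s^*,P^*$ for the values of $s,P$ at $y^*$, the pair $(u^*,z^*)$ is the unique solution of
$$\rho\,Q(z^*)s^*=1,\qquad z^*=0\ \text{ if }P^*<c,\qquad z^*=1\ \text{ if }P^*>c.\tag{4.1}$$
The convergence is exponential, except possibly when both $P^*=c$ and $z^*\in\{0,1\}$.

*Proof:* Convergence and statement i) follow from Section 3, taking $j\in J$ in Proposition 3.2. Let $\rho>1$. For $i\in J$ we have $u_i=u$. For $i\notin J$ and $t\ge1$ we have $\dot u_i-\dot u\le-(\rho-\rho_i)qs_0$. Thus $K_i=A_i$ on $J$ and $K_i=0$ off $J$, and the errors in (3.1) and (3.2) are $\mathcal E$. Condition (3.3) becomes (4.1).

If $0<z^*<1$, the Jacobian of (3.2) in $(u,v)$ has trace $f(z^*)S'(u^*)<0$ and determinant $\kappa z^*(1-z^*)S(u^*)\Pi'(u^*)>0$. So (H) applies. If $P^*\ne c$, then $|v|$ grows linearly and $z=z^*+\mathcal E$. Then (H) applies to $\dot u=f(z^*)S(u)-1+\mathcal E$. $\square$

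For the rest of this section let $m=2$, $c_i\ne c$ and $x(0)\in\operatorname{int}\Gamma$. Then $\rho_i=q\beta_i/\delta_i$ if $c_i>c$, and $\rho_i=\beta_i/\delta_i$ if $c_i<c$. We list equilibria by $(y_1,y_2,z)$, with $z_i=z_i^*$ understood, and keep the names used in [1].

### 4.1. Unilateral equilibria

**Corollary 4.2.** Suppose that $\rho_1>\max(1,\rho_2)$. Every interior trajectory converges to

i) $\mathbf p_{10}=(N_0,0,0)$ if $N_0\le\theta_1$;

ii) $\mathbf p_{1\mathrm S}=\Big(\theta_1,\,0,\,\frac1{1-q}\big(1-\frac1{\rho(1-\theta_1)}\big)\Big)$ if $N_1<\theta_1<N_0$;

iii) $\mathbf p_{11}=(N_1,0,1)$ if $\theta_1\le N_1$.

If $\theta_1\notin\{N_0,N_1\}$, the limit is exponentially stable. The same statements hold with the viruses interchanged.

*Proof:* Solving (4.1) with $y_2^*=0$ gives the three cases. In the variables $(y_1,z;\,y_2;\,z_1,z_2)$ the Jacobian is block triangular. Its last three diagonal entries are $\delta_2(\rho_2/\rho_1-1)$, $-|c_1-c|$ and $-|c_2-c|$. In case ii), the first block has negative trace and positive determinant. In the other cases it is triangular, with diagonal entries $-\delta_1y_1^*/s^*$ and $-|P^*-c|$. $\square$

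### 4.2. Continua of coexistence equilibria

Let $\rho_1=\rho_2>1$. The equilibria with $y_1,y_2>0$ form three sets, some of which may be empty:

- $\mathcal L_0$, where $z=0$ and $y_1+y_2=N_0$;
- $\mathcal L_1$, where $z=1$ and $y_1+y_2=N_1$;
- $\mathcal L_{\mathrm S}$, where $0<z<1$, $P=c$ and $\rho\,Q(z)s=1$.

**Corollary 4.3.** Suppose that $\rho_1=\rho_2>1$ and, as in [1], that $r_1<r_2$. Every interior trajectory converges to a point of $\mathcal L_0\cup\mathcal L_{\mathrm S}\cup\mathcal L_1$. All these limits lie in

i) $\mathcal L_0$ if and only if $N_0\le\theta_2$;

ii) $\mathcal L_{\mathrm S}$ if and only if $N_1\le\theta_2$ and $\theta_1\le N_0$;

iii) $\mathcal L_1$ if and only if $\theta_1\le N_1$.

When one of these conditions fails, a nonempty open set of initial states has its limits outside the corresponding set.

*Proof:* By Theorem 4.1, both $y_i^*$ are positive. Their sum $N^*$ lies in $[N_1,N_0]$, and
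$$N^*/\theta_1<P^*/c<N^*/\theta_2.$$
The condition in i) forces $P^*<c$, so $z^*=0$. The condition in iii) forces $P^*>c$, so $z^*=1$. Under the condition in ii), we have $P>c$ on $\mathcal L_0$ and $P<c$ on $\mathcal L_1$, so (4.1) excludes both sets.

For the converses, note that $(y_2^*/A_2)^{1/\delta_2}=(y_1^*/A_1)^{1/\delta_1}$. Restrict $z_1(0),z_2(0)$ to $(1/3,2/3)$, take $y_1(0)>1/2$, and take $y_2(0)$ small. By (2.2), this makes $y_2^*$ as small as we like on an open set of initial states. The same can be done for $y_1^*$.

If $N_0>\theta_2$, a point of $\mathcal L_0$ with small $y_1$ has $P>c$ and violates (4.1). If $N_1<\theta_1$, a point of $\mathcal L_1$ with small $y_2$ has $P<c$ and violates (4.1). Finally, a small $y_2^*$ gives $P^*<c$ if $N_0<\theta_1$, and a small $y_1^*$ gives $P^*>c$ if $N_1>\theta_2$. Either inequality excludes $\mathcal L_{\mathrm S}$. $\square$

| Limit | Result in [1] | Attracts all of $\operatorname{int}\Gamma$ exactly when |
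|---|---|---|
| DFE | almost global for $\rho<1$ | $\rho\le1$ |
| $\mathbf p_{10}$ | almost global for $N_0<\theta_1$ | $N_0\le\theta_1$ |
| $\mathbf p_{1\mathrm S}$ | local | $N_1<\theta_1<N_0$ |
| $\mathbf p_{11}$ | almost global for $\theta_1<N_1$ and $\rho_2<q\rho_1$ | $\theta_1\le N_1$ |
| $\mathcal L_0,\mathcal L_{\mathrm S},\mathcal L_1$ | local | see Corollary 4.3 |

*Table 1. Comparison with [1]. The unilateral rows assume $\rho_1>\max(1,\rho_2)$. The endemic results of [1] also assume $c_i>c$.*

## 5. Convergence of time averages

We return to arbitrary $m$ and $q_i$. The graphs of the $R_i$ may now cross, so there need not be a dominant virus. Define
$$M(t)=\int_0^ts\,dt',\qquad W(t)=\int_0^tsz\,dt',\qquad\bar z=\frac WM.$$
Thus $\bar z$ is the average level of distancing, weighted by the susceptible mass. Since $R_i$ is affine,
$$u_i=M\,R_i(\bar z)-t.\tag{5.1}$$

**Theorem 5.1.** Consider system (2.1) under Assumptions 1 and 2, with $R(0)>1$. There is $\zeta\in[0,1]$, depending on the trajectory, such that $R(\zeta)>1$ and
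$$\bar z(t)\to\zeta,\qquad \frac{M(t)}t\to\frac1{R(\zeta)}.$$
Every virus outside $I=\{i:R_i(\zeta)=R(\zeta)\}$ dies out exponentially. If $0<\zeta<1$, then also $v(t)/t\to0$.

*Proof:* The idea is that, on long time scales, $\bar z$ moves like a damped particle in a potential, with momentum $v$.

*Rescaled limits.* Let $\lambda_n\to\infty$. The functions $t\mapsto\lambda_n^{-1}(M,W,v,u_1,\dots,u_m)(\lambda_nt)$ are uniformly Lipschitz. Along a subsequence, they converge locally uniformly on $[0,\infty)$ to functions $\tilde M,\tilde W,\tilde v,\tilde u_i$ that vanish at $0$. We have $s_0\le\dot{\tilde M}\le1$. For $t>0$ put $\tilde z=\tilde W/\tilde M$, which is the locally uniform limit of $\bar z(\lambda_nt)$. By (5.1) and Lemma 2.1,
$$\tilde u_i=\tilde MR_i(\tilde z)-t\le0.$$

Along a further subsequence, the images of Lebesgue measure under $t\mapsto(t,x(\lambda_nt))$ converge weakly on bounded time intervals. The limit has the form $dt\,\mu_t(dx)$, with probability measures $\mu_t$ on $\Gamma$. Write $\langle\cdot\rangle$ for the mean under $\mu_t$. For almost every $t$,
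$$\dot{\tilde M}=\langle s\rangle,\qquad\dot{\tilde W}=\langle sz\rangle,\qquad\dot{\tilde v}=\langle P\rangle-c,\qquad\dot{\tilde u}_i=\langle R_i(z)s\rangle-1.$$
Moreover, $\mu_t$-almost surely, $y_i=0$ if $\tilde u_i(t)<0$, while $z=0$ if $\tilde v(t)<0$ and $z=1$ if $\tilde v(t)>0$.

An *excursion* is a component $(t_0,t_1)$ of $\{\tilde v\ne0\}$, so that $\tilde v(t_0)=0$. Its *type* $\sigma$ is $0$ if $\tilde v<0$ on it, and $1$ if $\tilde v>0$. On an excursion $\dot{\tilde W}=\sigma\dot{\tilde M}$. Hence $\tilde M(\tilde z-\sigma)$ is constant, and
$$\dot{\tilde z}=(\sigma-\tilde z)\,\dot{\tilde M}/\tilde M.\tag{5.2}$$
So either $\tilde z\equiv\sigma$, or $t_0>0$ and $\tilde z$ moves strictly toward $\sigma$. In both cases the following holds.

**(C)** Let $t<t'$ belong to one excursion of type $\sigma$. If $k$ is fittest at $\tilde z(t)$ and $i$ is fittest at $\tilde z(t')$, then $R_i(\sigma)\ge R_k(\sigma)$.

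Indeed, $R_i-R_k$ is affine, nonpositive at $\tilde z(t)$ and nonnegative at $\tilde z(t')$.

*Step 1: every rescaled limit satisfies*
$$\tilde M(t)\,R(\tilde z(t))=t\quad\text{and}\quad R(\tilde z(t))>1\qquad(t>0).\tag{5.3}$$

The equality says that $\max_i\tilde u_i\equiv0$. Suppose that $(\tau,\tau')$ is a component of $\{\max_i\tilde u_i<0\}$. On it, $s=1$ almost surely and $\dot{\tilde v}=-c$. For a contradiction, it suffices to find $i$ with $\tilde u_i(\tau)=0$ and $\dot{\tilde u}_i\ge0$ just after $\tau$.

If $\tilde v(\tau)\le0$, then $\tilde v<0$ and $\dot{\tilde u}_i=R_i(0)-1$ on $(\tau,\tau')$. For $\tau=0$, choose $i$ with $R_i(0)>1$. For $\tau>0$, any $i$ with $\tilde u_i(\tau)=0$ will do, because $R_i(0)\ge R_i(\tilde z(\tau))=\tau/\tilde M(\tau)\ge1$.

If $\tilde v(\tau)>0$, then $\tau$ lies in an excursion of type 1. On a set of earlier times in this excursion, of positive measure, we have $\dot{\tilde v}>0$. At almost every such time, $\langle s\rangle<1$ and some $\tilde u_k$ attains its maximum value $0$. Thus $0=\dot{\tilde u}_k=R_k(1)\langle s\rangle-1$, and $R_k(1)>1$. Choose $i$ with $\tilde u_i(\tau)=0$. By (C), $\dot{\tilde u}_i=R_i(1)-1>0$ just after $\tau$. This proves the equality in (5.3).

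If $R(\tilde z(t))\le1$, the equality forces $\tilde M(t)=t$. Then $y=0$ almost surely and $\tilde v<0$ on $(0,t)$. So $\tilde z(t)=0$, contrary to $R(0)>1$.

*Step 2: the potential.* Remove the finitely many corners of $R$ from $(0,1)$, and call the remaining intervals *edges*. On an edge $L$, the fittest viruses form a fixed set $J$. They share one affine function $f=R_i$, and hence one function $u=u_i$. Put
$$S(u)=1-\sum_{i\in J}A_ie^{\delta_iu},\qquad\Pi(u)=2\sum_{i\in J}r_iA_ie^{\delta_iu}.$$
Let $\Pi_L$ be the continuous, strictly increasing function defined by $\Pi_L(1-S(u))=\Pi(u)$ and $\Pi_L(0)=0$. Define
$$g(\xi)=\Pi_L\big((1-1/R(\xi))^+\big)-c\quad(\xi\in L),\qquad U(\xi)=-\int_0^\xi g.$$
On each edge, $g$ is continuous and nonincreasing, and has at most one zero.

We claim that, for almost every $t$ with $\tilde z(t)\in L$,
$$\dot{\tilde v}-g(\tilde z)=\Pi_L(1-\dot{\tilde M})-\Pi_L(1-\tilde M/t).\tag{5.4}$$

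Work on an open time interval where $\tilde z\in L$. By Step 1, $\tilde u_i=0$ there for $i\in J$, and $\tilde u_i<0$ otherwise. Hence $s-S(u)$ and $P-\Pi(u)$, evaluated at $\lambda_nt$, tend to zero locally uniformly. In particular, $P=\Pi_L(1-s)$ almost surely.

Let $H$ be a primitive of $1/S$ or of $\Pi/S$. It is Lipschitz on the half-line $\{S\ge s_0/2\}$, so $\lambda_n^{-1}H(u(\lambda_nt))\to0$. Integrating $\frac d{dt}H(u)=H'(u)(f(z)s-1)$ over subintervals and passing to the limit gives
$$\langle f(z)\rangle=\langle1/s\rangle,\qquad\langle Pf(z)\rangle=\langle P/s\rangle.$$
Therefore $\operatorname{Cov}(P,1/s)=\operatorname{Cov}(P,f(z))$ under $\mu_t$.

The last covariance vanishes. If $\tilde v(t)\ne0$, this is because $z$ is almost surely constant. At almost every $t$ with $\tilde v(t)=0$, the Lipschitz functions $\tilde v$ and $\tilde v^+$ have zero derivative. The identity $\frac d{dt}\ln(1+e^v)=z(P-c)$ shows that $\frac d{dt}\tilde v^+=\langle z(P-c)\rangle$. Thus $\langle P-c\rangle=\langle z(P-c)\rangle=0$, and $\operatorname{Cov}(P,z)=0$.

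Both $P$ and $1/s$ are strictly decreasing functions of $s$, so their covariance vanishes only if $s$ is almost surely constant. That constant is $\dot{\tilde M}$. Together with (5.3), this proves (5.4).

By (5.3), $\dot{\tilde z}$ has the sign of $\frac d{dt}(\tilde M/t)$, which is the sign of $\dot{\tilde M}-\tilde M/t$. Hence, for almost every $t$ with $\tilde z(t)$ in an edge,
$$\operatorname{sign}\big(\dot{\tilde v}-g(\tilde z)\big)=-\operatorname{sign}\dot{\tilde z}.\tag{5.5}$$

*Step 3: excursions lose potential.* Let $(t_0,t_1)$ be an excursion of type $\sigma$ with $\tilde z\not\equiv\sigma$. We show that
$$\sup_{t'\le t<t_1}U(\tilde z(t))<U(\tilde z(t_0))\qquad\text{for every }t'\in(t_0,t_1).\tag{5.6}$$

Apart from finitely many times, $\tilde z$ lies in an edge. There $\dot{\tilde u}_i=0$ for a fittest virus $i$, so $\dot{\tilde M}=1/R_i(\sigma)$. This is nonincreasing in time by (C). By (5.2), the speed $\omega=|\dot{\tilde z}|$ is positive, bounded and nonincreasing. Also $\dot{\tilde z}$ has the sign of $\tilde v$. Hence
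$$U(\tilde z(t))-U(\tilde z(t_0))=-\int_{t_0}^t\omega\,d|\tilde v|+\int_{t_0}^t\big(\dot{\tilde v}-g(\tilde z)\big)\dot{\tilde z}\,d\tau.$$
Since $\tilde v(t_0)=0$ and $\omega$ is nonincreasing, integration by parts shows that $\int_{t_0}^t\omega\,d|\tilde v|\ge0$. The last integrand is strictly negative almost everywhere, by (5.5). This proves (5.6).

*Step 4: $\bar z$ converges.* Suppose that $\zeta_-=\liminf\bar z<\limsup\bar z=\zeta_+$. In every rescaled limit, $\tilde z$ takes values in $[\zeta_-,\zeta_+]$. Let $\zeta_0$ maximize $U$ on this interval.

Assume first that $\zeta_0<\zeta_+$. Choose $\zeta_1\in(\zeta_0,\zeta_+)$ so that $(\zeta_0,\zeta_1]$ lies in one edge and contains no zero of $g$. By maximality, $g\ge g(\zeta_1)>0$ on $(\zeta_0,\zeta_1]$. There are times $\lambda_n<\lambda_n'$, with $\lambda_n\to\infty$, such that
$$\bar z(\lambda_n)=\zeta_1,\qquad\bar z(\lambda_n')\to\zeta_0,\qquad\zeta_0\le\bar z\le\zeta_1\ \text{ on }[\lambda_n,\lambda_n'].$$
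Take a rescaled limit along a subsequence on which $\lambda_n'/\lambda_n$ converges in $[1,\infty]$. Let $T\in(1,\infty]$ be the first time after $1$ at which $\tilde z=\zeta_0$. Then $T\le\lim\lambda_n'/\lambda_n$, so $\zeta_0<\tilde z\le\zeta_1$ on $[1,T)$.

Almost everywhere on $[1,T)$, the following statements hold.

- Where $\tilde v<0$, we have $\dot{\tilde z}<0$, so $\dot{\tilde v}>g(\zeta_1)$ by (5.5).
- Where $\tilde v>0$, equation (5.2) gives $\dot{\tilde z}\ge(1-\zeta_1)s_0/t$.
- Where $\tilde v=0$, we have $\dot{\tilde v}=0$. By (5.4) and the uniform continuity of $\Pi_L$ on $[0,1]$, the difference $\dot{\tilde M}-\tilde M/t$ exceeds a positive constant. By (5.3), $\dot{\tilde z}\ge\eta/t$ for a constant $\eta>0$.

Suppose that $\tilde v\ge0$ at some time in $[1,T)$. By the first statement, it stays nonnegative until $T$. By the other two, $\tilde z$ increases from then on, so $T=\infty$ and $\tilde z$ is unbounded. This is impossible.

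Therefore $\tilde v<0$ on $[1,T)$, and the first statement forces $T<\infty$. The interval $[1,T)$ lies in an excursion $(t_0,t_1)$ of type 0 with $\tilde z\not\equiv0$, so $t_0>0$. Letting $t\to T$ in (5.6) gives $U(\zeta_0)<U(\tilde z(t_0))$. This contradicts the choice of $\zeta_0$.

If $\zeta_0=\zeta_+$, choose instead $\zeta_1\in(\zeta_-,\zeta_0)$ such that $[\zeta_1,\zeta_0)$ lies in one edge and $g\le g(\zeta_1)<0$ on it. The same argument applies to upward passages of $\bar z$, with the signs of $\tilde v$, $g$ and $\dot{\tilde z}$ reversed and the two types interchanged.

Thus $\bar z\to\zeta$. Every rescaled limit has $\tilde z\equiv\zeta$, so (5.3) gives $R(\zeta)>1$ and $M(t)/t\to1/R(\zeta)$. By (5.1), $u_i/t\to R_i(\zeta)/R(\zeta)-1$, which is negative for $i\notin I$. If $0<\zeta<1$, then (5.2) rules out excursions. So $\tilde v\equiv0$ in every rescaled limit, and $v(t)/t\to0$. $\square$

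**Remark 5.2** (Number of survivors). For almost all parameters, no three of the graphs of the $R_i$ share a point. At most two viruses then survive, however large $m$ is. This agrees with Levin's principle of limiting factors [11], the two factors here being $s$ and $z$.

## 6. Convergence with virus-specific distancing factors

We now pass from averages to the trajectory itself.

**Theorem 6.1.** Consider system (2.1) under Assumptions 1 and 2, with $R(0)>1$, and let $\zeta$ and $I$ be as in Theorem 5.1. Suppose that at least one of the following holds:

a) $\zeta\in\{0,1\}$;

b) the factors $q_i$, $i\in I$, are equal;

c) $c<2r_i$ for all $i\in I$.

Then $x(t)$ converges to an equilibrium with $z=\zeta$ and $s=1/R(\zeta)$.

In particular, if Assumption 1 holds and $c<2r_i$ for all $i\in[m]$, then every trajectory in $\Gamma$ converges to an equilibrium.

*Proof:* The last assertion follows from the first, together with Proposition 3.1 and Lemma 3.3. Once convergence is known, Theorem 5.1 gives the limits of $z$ and $s$.

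Under a) or b), some $j\in I$ satisfies $R_j\ge R_i$ on $[0,1]$ for all $i\in I$. The other viruses die out, and $R_j(0)\ge R(\zeta)>1$. So Proposition 3.2 applies. It remains to treat c) with $0<\zeta<1$. Sums below run over $I$.

*Step 1: reduction to three variables.* Put $s^*=1/R(\zeta)$. For $i\in I$, write $R_i(z)=1/s^*-\kappa_i(z-\zeta)$, with $\kappa_i>0$. Define
$$a=\frac M{s^*}-t,\qquad b=W-\zeta M,$$
so that $u_i=a-\kappa_ib$. Let
$$Y_i(a,b)=A_ie^{\delta_i(a-\kappa_ib)},\qquad S=1-\sum Y_i,\qquad\Pi=2\sum r_iY_i.$$
By (2.2) and Theorem 5.1, we have $y_i=Y_i+\mathcal E$, $s=S+\mathcal E$ and $P=\Pi+\mathcal E$. Therefore
$$\dot a=\frac{S-s^*}{s^*}+\mathcal E,\qquad\dot b=S(z-\zeta)+\mathcal E,\qquad\dot v=\Pi-c+\mathcal E.\tag{6.1}$$
Theorem 5.1 also gives $a=o(t)$ and $v=o(t)$. We work in the region $S\ge s_0/2$, which contains the trajectory for large $t$ and the curve $S=s^*$.

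Since $\partial_bS=\sum\delta_i\kappa_iY_i>0$, the equation $S(a,b)=s^*$ defines a real-analytic function $b=\hat b(a)$ on $\mathbb R$. A hat will denote evaluation on this curve. The derivative
$$\hat b'=\frac{\sum\delta_i\hat Y_i}{\sum\delta_i\kappa_i\hat Y_i}$$
is bounded. With $w=b-\hat b(a)$, we have
$$Y_i=\hat Y_i(a)e^{-\delta_i\kappa_iw},\qquad\sum\hat Y_i=1-s^*,\qquad|Y_i-\hat Y_i|\le|S-s^*|.\tag{6.2}$$
The inequality holds because all the differences $Y_i-\hat Y_i$ have the same sign. Uniformly in $a$, we have $S\to s^*$ exactly when $w\to0$, and $S-s^*\asymp w$ for small $w$.

The vector $\hat Y(a)$ converges exponentially fast as $a\to\pm\infty$. To see this for $a\to+\infty$, let $\kappa=\min_I\kappa_i$. Since $\max_i\hat Y_i$ lies between positive constants, $a-\kappa\hat b(a)$ is bounded for $a\ge0$. So the $\hat Y_i$ with $\kappa_i>\kappa$ decay exponentially. The equation $\sum\hat Y_i=1-s^*$ then shows that $a-\kappa\hat b(a)$ converges exponentially. For $a\to-\infty$, use $\max_I\kappa_i$ instead.

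*Step 2: a Lyapunov function.* Let $\phi=(\Pi-c)/S$. As a function of the $Y_i$, it satisfies
$$\frac{\partial\phi}{\partial Y_i}=\frac{(2r_i-c)S+\sum_k(2r_k-c)Y_k}{S^2}.$$
The numerator is a convex combination of the numbers $2r_k-c$, which are positive by c). Hence
$$\partial_a\phi\asymp\partial_bS,\qquad\partial_b\phi\asymp-\partial_bS.\tag{6.3}$$
Define
$$V=\int_\zeta^z\frac{\xi-\zeta}{\xi(1-\xi)}\,d\xi-\int_{\hat b(a)}^b\phi(a,\xi)\,d\xi+\Omega(a),\qquad\Omega(a)=-\int_0^a\hat\phi(\xi)\,\hat b'(\xi)\,d\xi.$$
As a function of $(a,b,v)$, it has the bounded partial derivatives
$$\partial_vV=z-\zeta,\qquad\partial_bV=-\phi,\qquad\partial_aV=-\int_{\hat b(a)}^b\partial_a\phi(a,\xi)\,d\xi\asymp-(S-s^*).$$
The last relation uses (6.3). Along (6.1), the contributions of $\dot b$ and $\dot v$ cancel up to $\mathcal E$. So, for some $\eta>0$,
$$\dot V\le-\eta(S-s^*)^2+\mathcal E.\tag{6.4}$$

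*Step 3: the total dissipation is finite.* The function $V$ need not be bounded below on its domain, so we use Theorem 5.1 again. By (6.2), $w$ is bounded below, and $\phi<0$ once $w$ exceeds a constant independent of $a$. Since $\phi$ is bounded, it follows that $V\ge\Omega(a)-C$ for a constant $C$.

Now $\Omega(a(t))=O(|a(t)|)=o(t)$. So (6.4) shows that the time average of $(S-s^*)^2$ tends to zero. By (6.2),
$$\dot v=s^*\hat\phi(a)+O(|S-s^*|)+\mathcal E.$$
Since $v=o(t)$, the time average of $\hat\phi(a(t))$ tends to zero too.

If $a(t)\to+\infty$ or $a(t)\to-\infty$, the corresponding limit of $\hat\phi$ must therefore be zero. That limit is approached exponentially, so $\Omega(a(t))$ is bounded. Otherwise $a(t)$ is bounded along some sequence of times tending to infinity. In either case, $V$ is bounded below along such a sequence, and (6.4) yields
$$\int^\infty(S-s^*)^2\,dt<\infty.$$

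Barbalat's lemma gives $s\to s^*$, and then $\dot s\to0$. Since
$$\dot s=-\sum\delta_iy_i\Big(\frac s{s^*}-1-\kappa_is(z-\zeta)\Big)+\mathcal E$$
and $\sum y_i\to1-s^*>0$, we get $z\to\zeta$. One more application gives $\dot z\to0$, so $P\to c$. Consequently
$$w\to0,\qquad y_i-\hat Y_i(a)\to0,\qquad\hat\phi(a)\to0.\tag{6.5}$$

*Step 4: convergence to a single point.* By Step 1 and (6.5), it suffices to show that $a(t)$ has a limit in $[-\infty,\infty]$. If it has none, then $\hat\phi$ vanishes between $\liminf a$ and $\limsup a$. Being analytic, it vanishes identically.

Suppose then that $\hat\phi\equiv0$, and put $\nu=v-\ln\frac\zeta{1-\zeta}$. For large $t$, both $\nu$ and $w$ are small. We have $z-\zeta\asymp\nu$, and (6.3) gives $\phi\asymp-w$. Thus $V\asymp\nu^2+w^2$. From (6.1),
$$\dot w=S(z-\zeta)+O(|w|)+\mathcal E,\qquad\dot\nu=O(|w|)+\mathcal E.$$
Hence $\frac d{dt}(\nu w)\ge\eta_1\nu^2-C_1w^2+\mathcal E$ for positive constants $\eta_1,C_1$. For small $\epsilon>0$, the function $V_\epsilon=V-\epsilon\nu w$ is comparable to $\nu^2+w^2$. By (6.4), it satisfies $\dot V_\epsilon\le-\eta_2V_\epsilon+\mathcal E$ with $\eta_2>0$. So $w=\mathcal E$ and $\dot a=\mathcal E$, and $a$ converges in this case as well. $\square$

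We finish with two viruses whose ranking reverses. Let $m=2$ and $q_2<q_1$, and suppose that
$$R_1(\zeta_\times)=R_2(\zeta_\times)>1\quad\text{for some }\zeta_\times\in(0,1).\tag{6.6}$$
Virus 2 is fittest below $\zeta_\times$, and virus 1 above it. Put $N_\times=1-1/R(\zeta_\times)$. Let $\mathbf e_i$ be the unilateral equilibrium given by (3.3) for virus $i$ alone. If $N_\times$ lies strictly between $\theta_1$ and $\theta_2$, there is also a coexistence equilibrium $\mathbf e_\times$, defined by
$$z=\zeta_\times,\qquad y_1+y_2=N_\times,\qquad\frac{y_1}{\theta_1}+\frac{y_2}{\theta_2}=1.\tag{6.7}$$

**Corollary 6.2.** Consider system (2.1) under Assumptions 1 and 2, with $m=2$, $q_2<q_1$ and (6.6).

i) If $N_\times<\min(\theta_1,\theta_2)$, then $x(t)\to\mathbf e_2$.

ii) If $N_\times>\max(\theta_1,\theta_2)$, then $x(t)\to\mathbf e_1$.

iii) If $\theta_2<N_\times<\theta_1$, the time averages of $y_1$ and $y_2$ converge to their values at $\mathbf e_\times$. If also $\theta_1<1$, then $x(t)\to\mathbf e_\times$ exponentially.

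iv) If $\theta_1<N_\times<\theta_2<1$, then $x(t)$ converges to one of $\mathbf e_1,\mathbf e_2,\mathbf e_\times$.

*Proof:* Let $\zeta$ be as in Theorem 5.1. If $\zeta<\zeta_\times$, virus 1 dies out and Proposition 3.2 gives $x(t)\to\mathbf e_2$. The distancing level at $\mathbf e_2$ is then below $\zeta_\times$, which by (3.3) requires $N_\times<\theta_2$. Similarly, $\zeta>\zeta_\times$ implies $x(t)\to\mathbf e_1$ and $N_\times>\theta_1$.

If $\zeta=\zeta_\times$, Theorem 5.1 shows that every accumulation point of the time averages of $y$ solves the last two equations in (6.7). This requires $N_\times$ to lie between $\theta_1$ and $\theta_2$. These three alternatives and Theorem 6.1 c) prove everything except the rate in iii).

In that case $(a,b,v)$ converges, because $y_1,y_2$ have positive limits and $\kappa_1<\kappa_2$. Put $h_i=\delta_iy_i^*$ and $\gamma=\zeta_\times(1-\zeta_\times)$. The Jacobian of (6.1) has characteristic polynomial $\lambda^3+\alpha_2\lambda^2+\alpha_1\lambda+\alpha_0$, where
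$$\alpha_2=\frac{h_1+h_2}{s^*},\qquad\alpha_1=2s^*\gamma\sum h_ir_i\kappa_i,\qquad\alpha_0=2\gamma h_1h_2(r_2-r_1)(\kappa_2-\kappa_1).$$
These coefficients are positive, and $\alpha_2\alpha_1-\alpha_0=2\gamma(\sum h_i\kappa_i)(\sum h_ir_i)>0$. The Routh–Hurwitz criterion and (H) complete the proof. $\square$

**Remark 6.3** (Epidemiological interpretation). In case iii), virus 2 is both more feared and more easily blocked. Its spread induces distancing, which favors virus 1. As virus 1 takes over, distancing declines, which favors virus 2 again. When $c<2r_1$, this alternation is always damped. Unlike the coexistence in Section 4.2, the resulting state persists under small changes of the parameters, provided that $c_i\ne c$.

## 7. Examples

The following limits are computed directly from the results above. In both examples $\delta=(1,1)$, $r=(1,2)$ and $c_1=c_2=2$.

**Full distancing without a gap.** Take $q_1=q_2=1/2$, $\beta=(8,6)$ and $c=1/2$. Then $\rho_1=4$ and $\rho_2=3>q\rho_1$, so the global part of [1, Proposition 7.3] does not apply. Since $\theta_1=1/4<N_1=1/2$, Corollary 4.2 shows that all interior trajectories converge exponentially to $(1/2,0,1,1,1)$.

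**Isolated coexistence.** Take $q_1=1/2$, $q_2=1/5$, $\beta=(8,25)$ and $c=5/3$. Then $R_1(\xi)=4-2\xi$ and $R_2(\xi)=5-4\xi$, so $\zeta_\times=1/2$. We have
$$\theta_2=\tfrac5{12}<N_\times=\tfrac23<\theta_1=\tfrac56<1.$$
By Corollary 6.2, all interior trajectories converge exponentially to $(1/2,1/6,1/2,1,1)$.

## 8. Conclusion

Although the model of [1] is not monotone, all of its trajectories converge, so it has neither limit cycles nor chaos. We determined exactly when each of its unilateral equilibria and continua attracts the interior. With virus-specific factors, above the epidemic threshold, the average level of distancing still converges and selects the viruses that can survive. All trajectories converge when $c_{\mathcal D}<2r_i$ for every virus.

One case of the larger model remains open: $0<\zeta<1$, the viruses fittest at $\zeta$ do not share a factor, and one of them has $2r_i\le c_{\mathcal D}$. There we have proved only the conclusions of Theorem 5.1. Another natural question is how much of the coordination term explored numerically in [1] can be added before convergence fails.

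**Further Reading.** Background on replicator dynamics and population games can be found in [8, 15].
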